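# Tight Bounds on the Complexity of Approximating Polynomials by Sigmoidal Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, to within one node, the size that sigmoidal neural networks need in order to approximate all univariate polynomials of degree $k$. It is $\sqrt{2k}+O(1)$. The lower bound holds for a concrete polynomial and constant error, and replaces Schmitt's bound $\Omega((\log k)^{1/4})$. We also show that Schmitt's own polynomials, of degree $2^n$, require $\Omega(n/\log n)$ nodes when the error is doubly exponentially small, whereas $n+1$ nodes suffice. Depth and weights are unrestricted throughout.

## 1 Introduction

Every continuous function on a compact interval can be approximated by a sufficiently large sigmoidal network. Proofs of this fact often pass through polynomials, and constructions with $O(k)$ nodes for degree $k$ are well known (see, e.g., [6, 11]). Since two nodes can approximate a product, the evaluation scheme of Paterson and Stockmeyer [13] reduces this to $O(\sqrt k)$.

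Much less is known about how many nodes are necessary when depth and weights are arbitrary. For a Boolean function of $n$ inputs, Koiran [10] obtained the bound $\Omega(n^{1/4})$, which Li et al. [12] recently improved for depth two. Schmitt [15] considered the $n$-fold iterate $p_n$ of $4x(1-x)$, which has degree $2^n$. He proved that error $O(2^{-n})$ on $[0,1]$ requires $\Omega(n^{1/4})$ nodes, and concluded that polynomials of degree $k$ require $\Omega((\log k)^{1/4})$ nodes for error $O(1/k)$.

Two stronger bounds follow directly from published tools, and we treat them as known. First, $p_n$ alternates between $0$ and $1$ at $2^n+1$ points. Counting zeros by Khovanskiĭ's theorem [9], as Yarotsky [19] does for networks, therefore gives $\Omega(\sqrt n)$ for every error below $1/2$. Second, by Jackson's theorem polynomials of degree $k$ realize all sign patterns on $\Omega(k)$ points with constant margin. Networks of size $s$ have VC dimension $O(s^6)$ by Karpinski and Macintyre [8], so some unspecified polynomial requires $\Omega(k^{1/6})$ nodes.

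In this paper we settle the dependence on the degree. Put
$$s(k)=\left\lceil \tfrac12\left(\sqrt{8k+17}-3\right)\right\rceil .$$
For large $k$ we exhibit a polynomial of degree $k$ that requires $s(k)$ nodes even for error $1$. We also show that $s(k)+1$ nodes suffice for every polynomial of degree $k$ and every positive error.

For $p_n$ we go beyond the square root given by zero counting. We prove the nearly optimal bound $\Omega(n/\log n)$ for error $2^{-2^{\delta n}}$, with any fixed $\delta>0$. This second result demands more accuracy than [15] does. For $p_n$ at error $2^{-n}$ we do not improve on $\Omega(\sqrt n)$.

Both lower bounds use Khovanskiĭ's theorem only to find a short interval on which derivatives are under control. There the problem becomes algebraic. The first proof continues with parameter counting as in [13] and with Strassen's method for constructing hard polynomials [16]. The second develops an approximate version of an idea of Ax [1], namely to find a relation with constant coefficients among differential forms and examine its residues. That a few derivatives along a vector field can yield singly exponential bounds is familiar from Gabrielov's multiplicity estimate [7].

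Section 2 fixes the model and the tools. Section 3 contains the lower bounds and Section 4 the matching construction. Section 5 discusses what remains open.

## 2 Sigmoidal Neural Networks and Their Zeros

We use the model of [15]. A *sigmoidal network* is an arbitrary feedforward network whose output node is linear and whose other computation nodes apply $\sigma(u)=1/(1+e^{-u})$. Its *size* $s=m+1$ is the number of computation nodes. With one input $x$ it is described by
$$u_j=b_j+a_jx+\sum_{l<j}w_{jl}y_l\quad(1\le j\le s),\qquad y_j=\sigma(u_j)\quad(1\le j\le m),$$
and it computes $f=u_s$. Absent edges have weight zero. The number of weights and thresholds is
$$W(s)=s(s+3)/2,$$
so $s(k)$ is the least $s$ with $W(s)\ge k+1$. Errors are measured in the $l_\infty$ norm on $[0,1]$.

Analytic functions $h_1,\dots,h_r$ on $\mathbb R$ form a *chain of degree $\alpha$* if each $h_j'$ is a polynomial of degree at most $\alpha$ in $x,h_1,\dots,h_j$. Since
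$$y_j'=y_j(1-y_j)\Big(a_j+\sum_{l<j}w_{jl}y_l'\Big),\tag{1}$$
the functions $y_1,\dots,y_m$ form a chain of degree $2m$. Let $g$ be a polynomial of degree at most $\beta$ in $x,h_1,\dots,h_r$. Khovanskiĭ's theorem [9] says that $g$ either vanishes identically or has at most
$$2^{r(r-1)/2}\beta(\alpha+\beta)^r\tag{2}$$
real zeros. (The theorem is usually stated for simple zeros. Applying it to $g\pm\eta$ for small $\eta$ gives this form.)

A bound on zeros turns approximation of values into approximation of derivatives.

**Lemma 1** *Let $r,Z\ge1$, and let $g$ be analytic with $|g|\le1$ on a closed interval $I$. Suppose each of $g',\dots,g^{(r+1)}$ vanishes identically or has at most $Z$ zeros in $I$. Then $I$ has a closed subinterval of length $\ell=|I|/(6rZ)$ on which $|g^{(j)}|\le(4r/\ell)^j$ for $0\le j\le r$.*

**Proof.** On some subinterval of length $2\ell$ none of these derivatives changes sign. There $|g^{(j)}|$ is monotone for $1\le j\le r$. If $|g^{(j-1)}|\le A$ on an interval inside it, integration gives $|g^{(j)}|\le 2A/\delta$ at distance at least $\delta$ from the ends of that interval. Apply this $r$ times with $\delta=\ell/(2r)$. □

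## 3 Lower Bounds on Network Size

We begin with an outline of the first argument. A network that approximates a polynomial has, at some point, a Taylor polynomial close to it. The Taylor coefficients are polynomials in the weights and in the values of the nodes at that point. These values take the place of the thresholds, so there are still only $W(s)$ variables. If $W(s)\le k$, the $k+1$ coefficients must satisfy an algebraic relation.

**Theorem 2** *There is a constant $C$ such that, for all sufficiently large $k$, a sigmoidal network needs at least $s(k)$ computation nodes to approximate any of the following with error at most $1$:*

*(a) the polynomial $\sum_{j=0}^k 2^{2^{(j+1)k^2}}x^j$;*

*(b) all but a fraction $2^{-k}$ of the polynomials of degree at most $k$ with integer coefficients of absolute value at most $2^{Ck^2}$.*

**Proof.** Let $s=s(k)-1$, so that $W=W(s)\le k$ and $s^2\le 2k$. Smaller networks can be padded to size $s$. Suppose that $f$ is computed by a network of size $s$ and that $|f-q|\le1$, where $q=\sum_{j\le k} q_jx^j$.

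The first $k+1$ derivatives of $f-q$ are polynomials of degree $O(k^2)$ in $x,y_1,\dots,y_m$. By (2), Lemma 1 applies with $r=k$ and $Z=2^{O(k)}$. The resulting interval contains a multiple $x_0$ of $2^{-b}$, where the integer $b=O(k)$ depends only on $k$. Write the Taylor polynomial of $f$ of order $k$ at $x_0$ as $\sum T_jx^j$. Its difference from $q$ is the Taylor polynomial of $f-q$. Hence
$$|T_j-q_j|\le A\qquad(0\le j\le k)\tag{3}$$
for some $A=2^{O(k^2)}$ depending only on $k$.

Let $\theta\in\mathbb R^W$ consist of all $a_j$ and $w_{jl}$ together with $y_1(x_0),\dots,y_m(x_0),f(x_0)$. Call the sum of the absolute values of the coefficients of a polynomial its *norm*. By (1), $y_j'$ is an integer polynomial in the weights and the $y_l$, of degree at most $3j$ and norm at most $3^j$. Repeated differentiation shows that
$$k!\,2^{bk}\,T_j=P_j(\theta),$$
where $P_j$ is an integer polynomial of degree at most $\beta$ and norm at most $2^\beta$, with $\beta=k^{O(1)}$. The $P_j$ depend only on $k$ and $x_0$.

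(a) Put $\Delta=2((k+1)\beta)^k=2^{O(k\log k)}$. We seek a nonzero integer polynomial $H$, of degree less than $\Delta$ in each variable, with $H(P_0,\dots,P_k)\equiv0$. This is a homogeneous linear system in $\Delta^{k+1}$ unknowns. It has at most $((k+1)\beta\Delta)^k=\Delta^{k+1}/2$ equations, with integer coefficients bounded by $2^{(k+1)\beta\Delta}$.

By Siegel's lemma [3, Lemma 2.9.1], such a system with at least twice as many unknowns as equations has a nonzero integer solution bounded by the number of unknowns times the coefficient bound. So $H$ exists, and the logarithm of its norm is at most $2^{O(k\log k)}$.

Let $U=2^{k^2}$. For the polynomial in (a), (3) gives $P_j(\theta)>0$ and $\log_2P_j(\theta)=U^{j+1}+O(k^2)$. A monomial of $H$ with exponents $\alpha_0,\dots,\alpha_k$ thus takes a value whose binary logarithm is
$$\sum_j\alpha_jU^{j+1}+O(k^3\Delta).$$
Since $\Delta<U$, different monomials give different sums, and all these sums are multiples of $U$. The largest monomial occurring in $H$ therefore exceeds every other by a factor $2^{U-O(k^3\Delta)}$. For large $k$ this is more than the norm of $H$. Hence $H(P_0(\theta),\dots,P_k(\theta))\ne0$, a contradiction.

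(b) Let $B=2^{Ck^2}\ge A$ and fix $x_0$. By Warren's bound, in the version that allows zero signs [14], $M\ge W$ polynomials of degree at most $\beta$ in $W$ variables have at most $(O(\beta M/W))^W$ sign vectors. Apply this to the polynomials $T_j(\theta)-lA$, where $0\le j\le k$ and $l$ is an integer with $|l|\le B/A+2$.

By (3), each sign vector is compatible with at most $(3A+1)^{k+1}$ of the polynomials in (b). Summing over the $2^b+1$ choices of $x_0$, at most $2^{O(k\log k)}AB^k$ of them can be approximated. There are more than $B^{k+1}$ in all, so the claim follows for large $C$. □

The polynomials $p_n$ have short descriptions, and counting parameters says nothing about them. Instead we use that $1-2p_n$ is $\cos(2^nt)$ in a suitable variable $t$. An accurate network provides an angle that turns at speed almost exactly $2^n$. We transfer this property to an algebraic curve of degree $m^{O(m)}$, at the price of a correction term that is a real linear combination of logarithmic and exact differentials. We then integrate around a closed loop on the complex curve. The correction has a purely imaginary integral, so the angle must make about $2^n$ turns or more. The degree of the curve limits the number of turns.

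**Theorem 3** *There is a constant $C$ with the following property. If a network with $m\ge2$ sigmoidal nodes approximates $p_n$ with error at most $2^{-L}$, then*
$$\min\{2^n,\;L/n\}\le m^{Cm}.$$

**Proof.** Put $N=2^n$ and $\varepsilon=2^{-L}$. We write $D$ for bounds of the form $m^{O(m)}$ and $\Lambda$ for bounds of the form $2^{nm^{O(1)}}$. The implied constants may grow from line to line, but they are absolute and independent of $C$. We assume $L\ge nm^{Cm}$ with $C$ large and prove $N\le D$.

*Step 1: The phase.* Substitute $x=\sin^2(t/2)$, so that $1-2p_n(x)=\cos Nt$. With $\tau=\tan(t/2)$ we have $x=\tau^2/(1+\tau^2)$ and $dt=2\,d\tau/(1+\tau^2)$.

Regard $y_1,\dots,y_m$ as independent variables and define
$$c_j=\log\frac{y_j}{1-y_j}-u_j .$$
Because $u_j$ involves only $x,y_1,\dots,y_{j-1}$, the functions $t,c_1,\dots,c_m$ are coordinates on $(-\pi,\pi)\times(0,1)^m$. The actual computation of the network is the curve $c=0$, which we call the *trajectory*. The coordinate vector fields $\xi=\partial/\partial t$ and $\partial_j=\partial/\partial c_j$ commute, and
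$$\xi y_l=y_l(1-y_l)\,\xi u_l,\qquad \partial_jy_l=y_l(1-y_l)(\delta_{jl}+\partial_ju_l).$$
Each of them thus maps polynomials in $\cos t,\sin t,y$ to such polynomials, raising the degree by $O(m)$.

Let $F=1-2u_{m+1}$, $G=-\xi F/N$, $E_\pm=F\pm iG$ and $S=F^2+G^2$. Where $S\ne0$, the *phase* $\phi=\arg E_+-Nt$ is defined locally up to a constant. Its differential is the rational form
$$\omega=\frac1{2i}\Big(\frac{dE_+}{E_+}-\frac{dE_-}{E_-}\Big)-N\,dt.\tag{4}$$
Put $\psi_l=\xi^l\phi$ for $1\le l\le m+1$. Every derivative of $\phi$ of order between $1$ and $m+1$ is a real polynomial of degree $O(m^2)$ in $\cos t,\sin t,y$, divided by $S^{m+1}$. The number $N$ and the weights affect only its coefficients.

Along the trajectory, $(1+\tau^2)^{-1},y_1,\dots,y_m$ form a chain of degree $O(m)$ in $\tau$. The first $m+3$ derivatives of $F-\cos Nt$ with respect to $t$ have degree $O(N+m^2)$ in $\tau$ and this chain. By (2) and Lemma 1, there is a closed $t$-interval $I_0\subseteq[0,1]$ of length at least $1/\Lambda$ on which $F-\cos Nt$ and its first $m+2$ derivatives are bounded by $\Lambda\varepsilon$.

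It follows that $E_+e^{-iNt}-1$ and its first $m+1$ derivatives are bounded there by $\Lambda\varepsilon<1/2$. Taking the logarithm of $E_+e^{-iNt}$, we obtain on the trajectory over $I_0$
$$S\ne0,\qquad|\psi_l|\le\Lambda\varepsilon\quad(1\le l\le m+1).\tag{5}$$

*Step 2: A relation with constant coefficients.* Let $g_j(t)$ be the restriction of $\partial_j\phi$ to the trajectory. We have no bound on its size. We construct closed intervals $I_0\supseteq I_1\supseteq\dots\supseteq I_m$, real numbers $\lambda_j$, and differential operators
$$A_0=1,\qquad A_j=(1-\kappa_j(t)\,\xi)A_{j-1},$$
such that $A_jg_j=\lambda_j$ on $I_j$.

Let $g=A_{j-1}g_j$. If $g$ is constant, take $\lambda_j=g$, $\kappa_j=0$ and $I_j=I_{j-1}$. Otherwise cut $I_{j-1}$ at the isolated zeros of $g'$ and $g''$, and pass to the middle half of a longest piece. There $|g'|$ is positive and monotone. Let $\lambda_j$ be the value of $g$ at an endpoint where $|g'|$ is least, and put
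$$\kappa_j=(g-\lambda_j)/g'.$$
Then $g-\kappa_jg'=\lambda_j$, and $|\kappa_j|\le1$ by the mean value theorem. Let $I_j$ be the subinterval that Lemma 1 gives for $\kappa_j$ with $r=m$.

All these functions are restrictions of rational functions of $\tau,y$ whose denominators do not vanish identically on the trajectory. Each stage multiplies the degree bound, initially $O(m^2)$, by an absolute constant, and so does each differentiation. All functions whose zeros we have used therefore have degree $2^{O(m)}$. By (2) they have $2^{O(m^2)}$ isolated zeros. Thus $|I_j|\ge2^{-O(m^2)}|I_{j-1}|$, so $|I_m|\ge1/\Lambda$, and the first $m$ derivatives of all $\kappa_j$ are bounded by $\Lambda$ on $I_m$.

Expanding the product gives $A_m=1-\sum_{l=1}^m\mu_l(t)\xi^l$ with $|\mu_l(t)|\le\Lambda$. Every factor $1-\kappa_j\xi$ fixes constants, so $A_mg_j=\lambda_j$ for all $j$. Now introduce independent variables $\mu_1,\dots,\mu_m$ and define
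$$e_j=\partial_j\phi-\sum_{l=1}^m\mu_l\,\partial_j\psi_l-\lambda_j .$$
Since $\xi$ and $\partial_j$ commute, all $e_j$ vanish on the compact arc
$$K=\{(\tau(t),y(t),\mu(t)):t\in I_m\},$$
where $y(t)$ denotes the trajectory. Comparing the coefficients of $dt$ and $dc_j$ verifies the identity
$$\omega-\sum_j\lambda_j\,dc_j=\sum_{l=1}^m\mu_l\,d\psi_l+\Big(\psi_1-\sum_{l=1}^m\mu_l\psi_{l+1}\Big)dt+\sum_je_j\,dc_j.\tag{6}$$
Both sides are rational forms in $\tau,y,\mu$, so (6) holds for complex values as well.

*Step 3: An algebraic curve.* We use a deformation from the critical point method of real algebraic geometry [2]. Fix a bound $\Lambda_0$ of type $\Lambda$ such that $|\psi_l|\le\Lambda_0\varepsilon$ and $|\mu_l|\le\Lambda_0$ on $K$. Put
$$\Phi=\sum_{l=1}^{m+1}\frac{\psi_l^2}{\Lambda_0^2\varepsilon^2}+\sum_{l=1}^m\frac{\mu_l^2}{\Lambda_0^2}+\sum_{j=1}^m\frac{e_j^2(1+u_j^2)}{\varepsilon^2},\qquad Q=(1+\tau^2)^aS^{m+1}\prod_{j=1}^my_j(1-y_j).$$
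Choose $a=O(m^2)$ so that $Q$ is a polynomial and $Q^2\Phi$ is a sum of squares of real polynomials in $\tau$ and $v=(y,\mu)$. On $K$ we have $Q\ne0$ and $\Phi\le2m+1$. Let
$$H=Q^2(\Phi-2m-2)+\eta\sum_{j=1}^{2m}v_j^{2r},$$
where $2r=O(m^2)$ exceeds the total degree of the first term, and $\eta>0$ is so small that $H<0$ on $K$.

Consider the $2m$ equations $\partial H/\partial v_j=0$ in $\mathbb C^{2m+1}$. For fixed $\tau$ their leading terms are nonzero multiples of $v_j^{2r-1}$, so they have finitely many solutions. Every irreducible component of the solution set is therefore a curve on which $\tau$ is not constant. By Bézout's inequality the degrees of the components sum to at most $(2r)^{2m}\le D$. Discard those on which $Q$ vanishes identically, and let $X$ be the disjoint union of the compact Riemann surfaces of the others.

The functions $\tau,y_j,1-y_j,u_j,\psi_l,E_\pm$ are meromorphic of degree at most $D$ on $X$. The genus of a curve is at most the square of its degree, so the Riemann–Hurwitz formula bounds the number of zeros of $d\tau$, with multiplicity, by $D$. Hence the derivatives of these functions with respect to $\tau$ also have degree at most $D$, and so does
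$$R=\Big(\omega-\sum_j\lambda_j\,dc_j\Big)\Big/d\tau .$$

Let $\mathcal G$ be the list $y_j,1-y_j,u_j,\psi_l,E_\pm,R$. Let $\Sigma\subset\mathbb C$ consist of $\pm i$, the finite branch values of $\tau$, and the finite values of $\tau$ at poles and isolated zeros of members of $\mathcal G$. Then $|\Sigma|\le D$. We claim that over $\mathbb C\setminus\Sigma$
$$\Big|\frac{dg}{d\tau}\Big|\le\frac{D\,|g|}{\operatorname{dist}(\tau,\Sigma)}\qquad(g\in\mathcal G).\tag{7}$$

This is trivial on components where $g$ is constant. Otherwise, on the disc of radius $\rho=\operatorname{dist}(\tau,\Sigma)$ about $\tau$, each branch of $g$ is holomorphic, has no zero, and takes no value more than $D$ times. The image of $\log g$ thus contains no vertical segment of length $2\pi D$. By Landau's theorem [4, Chapter XII], this image contains a disc of radius at least an absolute constant times $\rho\,|g'(\tau)/g(\tau)|$. This proves (7).

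*Step 4: Integration around a loop.* The values of $\tau$ on $K$ fill a subinterval of $[0,1)$ of length at least $1/\Lambda$. Choose $\tau_0$ in it with $|\tau_0-\operatorname{Re}\zeta|\ge1/\Lambda$ for all $\zeta\in\Sigma$.

The polynomial $H(\tau_0,\cdot)$ attains a negative minimum on $\mathbb R^{2m}$. At a minimizer we have $Q\ne0$ and $\Phi<2m+2$, because $Q^2\Phi$ is a sum of squares. Being a critical point, the minimizer gives a point $P\in X$ over $\tau_0$ at which
$$|\psi_l|\le\Lambda\varepsilon,\qquad|\mu_l|\le\Lambda,\qquad|e_j|(1+|u_j|)\le\Lambda\varepsilon .$$
By (7), at $P$ we also have $|d\psi_l/d\tau|\le\Lambda\varepsilon$ and $|dc_j/d\tau|\le\Lambda(1+|u_j|)$. Identity (6) now yields
$$|R(P)|\le\Lambda\varepsilon.$$

Choose a circle with centre $i$ and radius in $[1,3/2]$ whose distance from $\Sigma$ is at least $1/D$. It does not enclose $-i$. Move from $\tau_0$ to this circle along a vertical segment of length at most $3$, and then follow the circle counterclockwise. Lift this path to $X$, starting at $P$. After $\nu$ turns, for some $1\le\nu\le D$, the circular part closes to a loop $\gamma$.

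On the segment, $\int|d\tau|/|\tau-\zeta|=O(\log\Lambda)$ for each $\zeta\in\Sigma$. Hence the integral of $|d\tau|/\operatorname{dist}(\tau,\Sigma)$ is at most $nD$ over the segment. Over $\gamma$ it is at most $D$. Integrating (7) for $g=R$ gives $|R|\le2^{nD}\varepsilon$ on $\gamma$. Our assumption on $L$, and (7) for $g=E_\pm$, now give
$$\Big|\oint_\gamma R\,d\tau\Big|\le1,\qquad\Big|\oint_\gamma\frac{dE_\pm}{E_\pm}\Big|\le D.\tag{8}$$

Each $dc_j$ is the logarithmic differential of a meromorphic function minus an exact differential, so $\oint_\gamma dc_j\in2\pi i\mathbb Z$. The $\lambda_j$ are real. However large they are, they contribute nothing to the real part of $\oint_\gamma R\,d\tau$. Moreover $\oint_\gamma dt=2\pi\nu$, by the residue at $\tau=i$. From (4) we get
$$\operatorname{Re}\oint_\gamma R\,d\tau=\frac1{2i}\oint_\gamma\Big(\frac{dE_+}{E_+}-\frac{dE_-}{E_-}\Big)-2\pi\nu N.$$
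With (8) this gives $2\pi N\le D+1$, which proves the theorem. □

Theorem 3 is close to optimal. As $\delta\to0$,
$$\frac{2\,(\sigma(1+\delta u)-\sigma(1)-\delta\sigma'(1)u)}{\delta^2\sigma''(1)}\longrightarrow u^2\tag{9}$$
uniformly on compact sets. So one sigmoidal node approximates each application of $4x(1-x)$.

**Corollary 4** *For fixed $\delta>0$, the least size of a sigmoidal network that approximates $p_n$ with error $2^{-2^{\delta n}}$ lies between $\Omega(n/\log n)$ and $n+1$. In particular, for $k=2^n$ the polynomial $2^kp_n$ requires $\Omega(\log k/\log\log k)$ nodes for error $1$.*

Like $p_n$ itself, $2^kp_n$ has degree $k$ and integer coefficients of $O(k)$ bits that are computable in time polynomial in $k$.

## 4 A Matching Upper Bound on Network Size

To match Theorem 2, almost every weight must contribute a coefficient. We compute one exponential function in two ways, directly and by repeated cubing. We then perturb the second computation and take the difference. To first order, the perturbations produce linearly independent exponential terms, and from these we recover polynomials by rescaling.

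**Theorem 5** *Every polynomial of degree at most $k$ can be approximated with arbitrarily small error by sigmoidal networks of size $s(k)+1$.*

**Proof.** The case $k\le1$ is trivial, so let $m=s(k)\ge2$. Let $\mathcal C$ be the closure, under uniform convergence on compact sets, of the set of functions computed with $m$ sigmoidal nodes. We have
$$e^u=\lim_{b\to\infty}e^b\sigma(u-b),\qquad u^3=\lim_{\delta\to0}\frac{48}{\delta^3}\Big(\frac12+\frac{\delta u}4-\sigma(\delta u)\Big).$$
The term linear in $u$ can be passed to later nodes along direct edges. Hence $\mathcal C$ contains every function computed by a network with $m$ exponential or cubing gates and a linear output node.

Put $r=m-2$ and $J=3^r$, and consider the $m$ gates
$$z=e^{Jx},\qquad v_0=e^{x+\varepsilon(\alpha x+\beta z)},\qquad v_j=(v_{j-1}+\varepsilon\ell_{j-1})^3\quad(1\le j\le r).$$
Here $\alpha,\beta$ are arbitrary reals, and $\ell_j$, for $0\le j\le r$, is an arbitrary linear combination of $1,x,z,v_0,\dots,v_{j-1}$. Take $(v_r+\varepsilon\ell_r-z)/\varepsilon$ as the output. At $\varepsilon=0$ we have $v_j=e^{3^jx}$ and $v_r=z$. By the chain rule, as $\varepsilon\to0$ the output converges to
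$$e^{Jx}\Big(J(\alpha x+\beta e^{Jx})+\sum_{j=0}^r3^{r-j}e^{-3^jx}\,\ell_j\big|_{\varepsilon=0}\Big).$$
So $\mathcal C$ contains the linear space $\mathcal E$ spanned by $e^{Jx}$ times the functions
$$x,\quad e^{Jx},\qquad e^{-3^jx},\quad xe^{-3^jx},\quad e^{(J-3^j)x}\quad(0\le j\le r),\qquad e^{(3^l-3^j)x}\quad(0\le l<j\le r).$$

The exponents $J$ and $J-3^j$ are nonnegative and distinct. The exponents $-3^j$ are negative and odd. The exponents $3^l-3^j$ are negative and even, and they are distinct because $3^l$ is the largest power of $3$ dividing $3^l-3^j$. Thus the listed functions are linearly independent, and
$$M=\dim\mathcal E=2+3(r+1)+\frac{r(r+1)}2=\frac{m(m+3)}2\ge k+1.$$

The list contains the constant $e^{(J-3^r)x}=1$, so $\mathcal E$ is closed under differentiation. It is therefore the solution space of a linear differential equation of order $M$ with constant coefficients. Prescribing initial values, we find for each $j\le k$ a function $f_j\in\mathcal E$ with $f_j(x)=x^j+O(x^M)$ near $0$.

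Given $q=\sum q_jx^j$, the function $\sum_jq_j\delta^{-j}f_j(\delta x)$ arises from a member of $\mathcal E$ by scaling the input, so it belongs to $\mathcal C$. As $\delta\to0$ it converges to $q$ uniformly on compact sets. □

For several variables, a qualitative parameter count already gives the order of growth.

**Corollary 6** *Let $s$ be the least size that suffices to approximate every polynomial of degree at most $k$ on $[0,1]^d$ with a prescribed error $\varepsilon>0$. Then $s$ does not depend on $\varepsilon$. For $d=1$ and large $k$ it equals $s(k)$ or $s(k)+1$. In general*
$$\binom s2+(d+1)s\ge\binom{k+d}d,$$
*and $s=\Theta(k^{d/2})$ for fixed $d$.*

**Proof.** Scaling the output shows that $s$ is independent of $\varepsilon$. The case $d=1$ follows from Theorems 2 and 5.

For general $d$, choose $M=\binom{k+d}d$ points of the cube at which polynomials of degree at most $k$ take arbitrary values. The value vectors of networks of size $s$ form a cone in $\mathbb R^M$. This cone is the image of a map of $\binom s2+(d+1)s$ parameters that is definable in the real exponential field, which is o-minimal [18]. With fewer than $M$ parameters such an image is nowhere dense [17, Chapter 4]. Large multiples of a vector outside its closure are then arbitrarily far from it. This proves the inequality.

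For the upper bound we follow [13]. Let $b=\lceil\sqrt{k+1}\,\rceil$ and compute all monomials $x^\alpha$ and $x^{b\alpha}$ with $\alpha\in\{0,\dots,b-1\}^d$. The polynomial is a sum of $b^d$ products, each of one $x^{b\alpha}$ with a linear combination of monomials of the first kind. This takes $O(b^d)$ multiplications. By (9) and $4uv=(u+v)^2-(u-v)^2$, each costs two nodes. □

## 5 Conclusions and Open Questions

The worst-case size for polynomials of degree $k$ is now known to within one node. For every fixed input dimension its order of growth is known, which answers the request in [15] for bounds in both degree and dimension. For the iterates $p_n$ at high accuracy, the size is known up to a logarithmic factor.

As in Corollary 2 of [15], the worst case is taken over all polynomials of the given degree, and our hard polynomials take large values. If those of Theorem 2(b) are scaled to have maximum modulus $1$, the error in the theorem becomes $2^{-O(k^2)}$. For polynomials bounded by $1$ and error $1/k$, our method does not improve on $\Omega(k^{1/6})$.

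The main open question is whether $p_n$ requires $\Omega(n)$ nodes at constant error. The proof of Theorem 3 loses a factor $2^{nm^{O(m)}}$ when it continues $R$ along the algebraic curve, so a further idea seems necessary. A bound of $2^{O(m)}$ on the number of zeros of a network would suffice. The sharpness of Khovanskiĭ's estimate is discussed in [5].
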